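\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathscr C}
\newcommand{\cD}{\mathscr D}
\newcommand{\cL}{\mathscr L}
\newcommand{\cN}{\mathscr N}
\newcommand{\cV}{\mathscr V}
\newcommand{\cZ}{\mathscr Z}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent\rule{\textwidth}{1pt}

\bigskip\noindent
{\large\bf The Pontryagin Maximum Principle under State Constraints and
Boundary Conditions at Infinity for Non-Integrable Dynamics}

\bigskip\noindent{\bf Preface}

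\medskip\noindent
This paper gives necessary conditions for strong local minimizers of nonlinear infinite horizon control problems with state constraints and a boundary condition at infinity. Tauchnitz proved a maximum principle for this class when the dynamics and its state derivative are integrable in time. We replace integrability by a regularity condition at infinity on the linearized constraints. It follows from an exponential dichotomy after feedback together with an asymptotic Slater condition. The state derivatives of the data need only be bounded and uniformly continuous, the optimal process need not converge, and any positive discount rate is allowed.

If the problem has a limit system, one spectral assumption suffices: the non-integrable part has no uncontrollable eigenvalue on the imaginary axis. The resulting theorem contains that of Tauchnitz. Its transversality condition has a new term, which is already needed in a linear example. Finally, an algebraic test on the limit system yields multipliers with a prescribed exponential bound that are nontrivial without counting any multiplier at infinity. For integrable multipliers and positively independent constraint gradients, no weaker condition on the limit system suffices.

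\tableofcontents

\section{Strong local minima and conditions at infinity}

Long-run planning models often restrict the state both at every moment and in the limit. A maximum principle for such a model should bound the measures attached to the state constraints and describe the adjoint at infinity. Halkin \cite{Halkin} showed that the transversality conditions of the finite horizon theory do not carry over in general.

Without state constraints, complete conditions are known when the discount factor dominates the dynamics, for a free end point (see Aseev and Veliov \cite{AV}) and for a special asymptotic constraint (Aseev \cite{Aseev}). Khlopin \cite{Khlopin} avoids asymptotic assumptions by working with the set of initial states that the optimal control steers to the target. Blot and Ngo \cite{BN} treat a prescribed limit in discrete time, using sequences that vanish at infinity. Faulwasser and Kellett \cite{FK} obtain the limit of the adjoint from dissipativity and a detectability argument.

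With state constraints, Brodskii \cite{Brodskii} studies weak minima in spaces of bounded functions. De Oliveira and Silva \cite{OS} derive a condition of Michel type, and Pereira and Silva \cite{PS} a weak directional boundary condition for convergent trajectories. Basco, Cannarsa and Frankowska \cite{BCF} prove a normal principle for a free end point, using inward pointing velocities and a Lipschitz value function. Seierstad \cite{Seierstad} admits both kinds of constraints under strong growth conditions.

Our starting point is the maximum principle of Tauchnitz \cite[Theorem 4.1]{T1}, \cite[Theorem 2.7]{T2} for the problem (\ref{P1})--(\ref{P5}) below. It provides finite measures $\mu_j$ on $[0,\infty]$ and an adjoint of bounded variation with
\begin{equation}\label{old}
p(\infty)=-\lim_{t\to\infty}\Big[h_{1x}^T(t,x_*(t))\,l_1+\sum_j g_{jx}(t,x_*(t))\,\mu_j(\{\infty\})\Big].
\end{equation}
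It assumes
\begin{equation}\label{old1}
\int_0^\infty|\varphi(t,x_*,u_*)|\,dt<\infty,\qquad \int_0^\infty|\varphi_x(t,x_*,u_*)|\,dt<\infty,
\end{equation}
and that for each $\delta>0$ there is $T$ with
\begin{equation}\label{old2}
\int_T^\infty|\varphi(t,x,u_*)-\varphi(t,x',u_*)-\varphi_x(t,x_*,u_*)(x-x')|\,dt\le\delta\|x-x'\|_\infty
\end{equation}
for all Lipschitz arcs $x,x'$ at uniform distance less than $\gamma$ from $x_*$. As noted in \cite{T1}, this rules out linear systems with constant coefficients.

We prove three results.
\begin{itemize}
\item Theorem \ref{main} is a maximum principle without (\ref{old1}) and (\ref{old2}), for processes that are regular at infinity. Lemma \ref{crit} gives a test for regularity.
\item Theorem \ref{limit} treats problems with a non-resonant limit system. It contains the theorem of Tauchnitz, and it adds to (\ref{old}) a multiplier for the steady state equation. Neither this multiplier nor the non-resonance assumption can be omitted.
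\item Theorem \ref{rates} gives, again for problems with a limit system, an algebraic criterion for nontrivial multipliers of prescribed growth, with a converse for integrable multipliers. The state constraints may have any order.
\end{itemize}
To our knowledge these results are new. They do not contain the cited results on overtaking optimality or nonsmooth data, and they do not address the familiar degeneracy at an initial point on the boundary of the state constraints.

The tools are classical. We use the Lyusternik iteration with inequality constraints \cite{IT,Robinson}, multiple needle variations \cite{IT}, exponential dichotomies and the uniformly local $L_1$-norm \cite{Coppel}, and the Hautus test \cite{Sontag}. Our terminal cones are a variant of Boltyanskii's tents \cite{Bolt}. Different growth conditions for different groups of state variables already appear in \cite{SS}. Regularity at infinity imitates the absence of Weyl sequences in spectral theory.

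\section{The problem}

We consider
\begin{gather}
J(x,u)=\int_0^\infty\omega(t)f(t,x(t),u(t))\,dt\to\inf,\label{P1}\\
\dot x(t)=\varphi(t,x(t),u(t)),\label{P2}\\
h_0(x(0))=0,\qquad\lim_{t\to\infty}h_1(t,x(t))=0,\label{P3}\\
u(t)\in U\subseteq\R^m,\label{P4}\\
g_j(t,x(t))\le0\quad\text{for } t\in\R_+,\ j=1,\dots,l.\label{P5}
\end{gather}
Here $x(t)\in\R^n$, $\omega\in L_1(\R_+,\R_+)$, $h_i$ has values in $\R^{s_i}$, and $U\ne\emptyset$ is arbitrary. A process $(x,u)$ is admissible if $x$ is locally absolutely continuous, $u\in L_\infty(\R_+,U)$, the constraints hold, and the Lebesgue integral (\ref{P1}) is finite. An admissible $(x_*,u_*)$ is a strong local minimizer if it minimizes $J$ among the admissible processes with $\|x-x_*\|_\infty$ sufficiently small.

Fix an admissible process $(x_*,u_*)$ and put
\begin{gather*}
V_\gamma=\{(t,x):t\ge0,\ |x-x_*(t)|\le\gamma\},\qquad T_j^\eps=\{t\ge0:g_j(t,x_*(t))\ge-\eps\},\\
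A(t)=\varphi_x(t,x_*(t),u_*(t)),\qquad G_j(t)=g_{jx}(t,x_*(t)),\qquad h_0'=h_0'(x_*(0)).
\end{gather*}
Fix also an orthogonal projection $P$ of $\R^n$, and let $Q=I-P$. Integrability will be required only of the $Q$-components, which may be budget variables, for instance. The choice $P=I$ is allowed. For locally integrable vector or matrix functions put
\[
\|w\|_{\rm u}=\sup_{t\ge0}\int_t^{t+1}|w|\,ds,\qquad\|w\|_P=\|Pw\|_{\rm u}+\|Qw\|_1 .
\]
We call $w$ \emph{negligible} if $\|w\chi_{[T,\infty)}\|_P\to0$ as $T\to\infty$. The following assumptions are in force throughout.
\begin{enumerate}
\item[(H1)] For each compact $U_1\subset\R^m$ there is $\gamma>0$ such that, on $V_\gamma\times U_1$, the maps $\varphi,f$ are measurable in $t$, continuous in $(x,u)$ and $C^1$ in $x$, and $\varphi,\varphi_x,\omega f,\omega f_x$ are majorized by a locally integrable function of $t$. The map $h_0$ is $C^1$ near $x_*(0)$. On some $V_\gamma$, the maps $g_j,g_{jx}$ are continuous, $g_{jx}$ is bounded, and $g_{jx},h_1$ are uniformly continuous in $x$, uniformly in $t$.
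\item[(H2)] $\|PA\|_{\rm u}<\infty$, and for some $\gamma>0$
\begin{gather*}
\lim_{r\to0}\Big\|\sup_{|\xi|\le r}|P\varphi_x(\cdot,x_*+\xi,u_*)-PA|\Big\|_{\rm u}=0,\\
\sup_{|\xi|\le\gamma}\big(|Q\varphi_x|+\omega|f_x|\big)(\cdot,x_*+\xi,u_*)\in L_1 .
\end{gather*}
\end{enumerate}
For $P=I$, (H2) holds whenever $\varphi_x$ and $f_x$ are bounded and $\varphi_x$ is uniformly continuous near the process. The radius $\gamma$ will be decreased when necessary.

We write $C_b$ for the bounded continuous functions and $C_0$ for those vanishing at infinity. Let $X$ be the space of $\xi\in C_b(\R_+,\R^n)$ for which $Q\xi(\infty):=\lim_{t\to\infty}Q\xi(t)$ exists. For $v\in L_\infty(\R_+,U)$ define
\begin{align*}
D_v(t,\xi)&=\varphi(t,x_*(t)+\xi,v(t))-\varphi(t,x_*(t)+\xi,u_*(t)),\\
D^0_v(t,\xi)&=\omega(t)\big[f(t,x_*(t)+\xi,v(t))-f(t,x_*(t)+\xi,u_*(t))\big],
\end{align*}
and, with $C^1$-norms over the ball $|\xi|\le\gamma$,
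\[
\psi_v(t)=1+\|PD_v(t,\cdot)\|_{C^1},\qquad\psi'_v(t)=\|QD_v(t,\cdot)\|_{C^1}+\|D_v^0(t,\cdot)\|_{C^1}.
\]

\begin{definition}
A \emph{variation} is a pair $(v,\sigma)$, with $v\in L_\infty(\R_+,U)$ and $\sigma:\R_+\to[0,1]$ measurable, such that $\|\sigma\psi_v\|_{\rm u}<\infty$ and $\psi_v'\in L_1$ for some $\gamma>0$.
\end{definition}

The function $\sigma$ is the relative density of the needles on which $v$ replaces $u_*$. The pair $(v,1)$ is a variation if $v=u_*$ outside a bounded interval. For $P=I$ and bounded data it is a variation for every $v$.

Given variations $(v_i,\sigma_i)$, $i=1,\dots,d$, where $d=0$ is allowed, we write $D_i$ for $D_{v_i}$, and so on. We put $\sigma a=(\sigma_1a_1,\dots,\sigma_da_d)$ and
\[
F(t,\xi,\beta)=\varphi(t,x_*(t)+\xi,u_*(t))-\dot x_*(t)+\sum_i\beta_iD_i(t,\xi).
\]
Let $a\in\R^d_+$, and let $\zeta$ be locally absolutely continuous with $\|\zeta\|_\infty\le\gamma$. The pair $(\zeta,a)$ is \emph{asymptotically admissible} if $\dot\zeta-F(\cdot,\zeta,\sigma a)$ is negligible and
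\[
\lim_{t\to\infty}h_1(t,x_*+\zeta)=0,\qquad\limsup_{t\to\infty}g_j(t,x_*+\zeta)\le0\quad\text{for all }j .
\]
Then $Q\dot\zeta\in L_1$, so $\zeta\in X$. A vector $e$ is \emph{tangent} to a set $\cZ\ni0$ if ${\rm dist}(z+\tau e,\cZ)/\tau\to0$ as $\tau\downarrow0$ and $z\to0$ in $\cZ$. These vectors form the Clarke tangent cone at $0$, which is convex.

\begin{definition}
A cone $\cC\subseteq Q\R^n$ containing $0$ is a \emph{terminal cone} if each finite subset $\cC'\subseteq\cC$ has the following property. There are finitely many variations and a set $\cZ\subset X\times\R^d$ of asymptotically admissible pairs, with $0\in\cZ$, such that every $c\in\cC'$ equals $Q\zeta(\infty)$ for some $(\zeta,a)$ tangent to $\cZ$.
\end{definition}

Thus $\cC$ consists of directions in which the limit of the $Q$-components can be moved without violating the constraints at infinity. The cone $\{0\}$ is always terminal. Larger ones are computed in Example \ref{budget} and Section \ref{seclimit}.

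\section{The Pontryagin maximum principle}
\subsection{Necessary optimality conditions}

Let $H(t,x,u,p,\lambda_0)=\ip{p}{\varphi(t,x,u)}-\lambda_0\omega(t)f(t,x,u)$. A \emph{tuple} $\Lambda=(\lambda_0,l_0,p,\mu)$ consists of $\lambda_0\ge0$, $l_0\in\R^{s_0}$, finite nonnegative Borel measures $\mu_1,\dots,\mu_l$ on $\R_+$, and a left-continuous function $p:\R_+\to\R^n$ of bounded variation with
\[
p(0)=h_0'^{\,T}l_0,\qquad Pp\in L_1 .
\]
In particular $p(\infty)$ exists and $Pp(\infty)=0$. With the total variation norm for measures, put
\[
|\Lambda|=\lambda_0+|l_0|+\sum_j\|\mu_j\|+\|dp\|+\|Pp\|_1 .
\]
On $[k,k+1)$ we have $|Pp|\le\int_k^{k+1}|Pp|\,dt+|P\,dp|([k,k+1))$. Therefore
\begin{equation}\label{pair}
\int_0^\infty|\ip pw|\,dt\le\big(\|Pp\|_1+\|P\,dp\|\big)\|Pw\|_{\rm u}+\|p\|_\infty\|Qw\|_1\le C|\Lambda|\,\|w\|_P .
\end{equation}
With $H_x$ evaluated along $(x_*,u_*,p,\lambda_0)$, define a finite measure $\rho$ and functions $\Delta_vH$ by
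\[
d\rho=dp+H_x\,dt-\sum_jG_j\,d\mu_j,\qquad\Delta_vH=\ip{p}{D_v(\cdot,0)}-\lambda_0D_v^0(\cdot,0).
\]

\begin{definition}\label{regular}
Let $\cC$ be a terminal cone. Take $\eps>0$, finitely many variations $(v,\sigma)$ and finitely many $c\in\cC$. An \emph{$\eps$-multiplier} for these data is a tuple with $|\Lambda|=1$ such that each $\mu_j$ is concentrated on $T_j^\eps$ and, for all the given $(v,\sigma)$ and $c$,
\[
\|\rho\|\le\eps,\qquad\int_0^\infty\sigma\,(\Delta_vH)^+dt\le\eps,\qquad\ip{p(\infty)}{c}\ge-\eps .
\]
The process is \emph{regular at infinity} for $\cC$ if, for some choice of these data, there is no $\eps$-multiplier with $\lambda_0=0$ and $l_0=0$ for which $p$ and $\mu$ vanish on $[0,1/\eps]$.
\end{definition}

\begin{theorem}[Pontryagin maximum principle]\label{main}
Let $(x_*,u_*)$ be a strong local minimizer of (\ref{P1})--(\ref{P5}) satisfying (H1) and (H2). Suppose it is regular at infinity for a terminal cone $\cC$. Then there is a tuple with $(\lambda_0,l_0,\mu)\ne0$ and with $\mu_j$ concentrated on $T_j^0$ such that
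\begin{enumerate}
\item[(a)] the adjoint equation and the transversality conditions hold:
\begin{gather}
p(t)=p(\infty)+\int_t^\infty H_x\,ds-\sum_j\int_{[t,\infty)}G_j\,d\mu_j,\label{adj}\\
p(0)=h_0'^{\,T}l_0,\qquad Pp(\infty)=0,\qquad\ip{p(\infty)}{c}\ge0\quad\text{for all }c\in\cC;\label{trans}
\end{gather}
\item[(b)] for almost all $t$,
\begin{equation}\label{max}
H(t,x_*(t),u_*(t),p(t),\lambda_0)=\max_{u\in U}H(t,x_*(t),u,p(t),\lambda_0).
\end{equation}
\end{enumerate}
\end{theorem}

Regularity can be checked on the linearized system.

\begin{lemma}\label{crit}
Take finitely many variations, and let $B(t)$ be the matrix with columns $\sigma_i(t)D_i(t,0)$. The process is regular at infinity for $\cC$ if the following two conditions hold.
\begin{enumerate}
\item[(R1)] There are bounded measurable matrix functions $K$ and $M=PMP$ such that $(A+BK)P-M$ is negligible and the system $\dot y=My$ in $P\R^n$ has an exponential dichotomy on $\R_+$.
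\item[(R2)] There are $\delta>0$, a locally absolutely continuous $\bar\xi\in X$ with $Q\bar\xi(\infty)\in\cC$, and a bounded measurable $\bar a$ with all $\bar a_i\ge\delta$, such that $\dot{\bar\xi}-A\bar\xi-B\bar a$ is negligible and $\ip{G_j}{\bar\xi}\le-\delta$ on $T_j^\delta\cap[1/\delta,\infty)$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{example}\label{budget}
Let $x=(y,z)$ with $\dot y=\varphi^1(t,y,u)$ and $\dot z=\omega(t)\varphi^2(t,y,u)$, and let $P$ project onto $y$. Suppose that $z_*$ converges and that the state constraints involve only $y$. Let the boundary condition at infinity consist of a condition on $y$ and an equation $h(z(\infty))=0$, where $h$ is $C^1$ and $h'=h'(z_*(\infty))$ is onto.

The small constants $\zeta=(0,c)$ with $h(z_*(\infty)+c)=0$ are asymptotically admissible. Hence $\{0\}\times\ker h'$ is a terminal cone. Under (R1) and (R2) we obtain $p(\infty)=(0,-h'^{\,T}l_1)$ for some $l_1$, even if $y_*$ oscillates or is unbounded.

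This covers the process $u_*\equiv\alpha\in(0,\varrho)$, $y_*=e^{\alpha t}$ of \cite[Beispiel 3.3(A)]{T1}, where $\dot y=uy$ and $\dot z=e^{-\varrho t}y$. The theorem of that paper does not apply to it. Here one takes $d=0$, $M=\alpha P$ and $\bar\xi=0$. \hfill$\square$
\end{example}

\subsection{The proof of the necessary optimality conditions}\label{secproof}

\paragraph{The extremal problem.}
Fix $\eps>0$ and finitely many variations. For measurable $\beta:\R_+\to\R^d$ put
\[
[\beta]=\sum_i\big(\|\beta_i\psi_i\|_{\rm u}+\|\beta_i\psi_i'\|_1\big),
\]
so that $[\sigma b]\le C\|b\|_\infty$. The operator $(Sw)(t)=\int_t^\infty e^{(t-s)P}w(s)\,ds$ satisfies
\begin{equation}\label{S}
|(Sw)(t)|\le2\|w\chi_{[t,\infty)}\|_P,\qquad(Sw)'=PSw-w .
\end{equation}
It therefore maps negligible functions into $C_0$. For small $\xi\in X$ and $[\beta]<\infty$ define $\Phi(\xi,\beta)$ by
\begin{align*}
\Phi_1&=\int_0^\infty\Big(\omega\big[f(t,x_*+\xi,u_*)-f(t,x_*,u_*)\big]+\sum_i\beta_iD_i^0(t,\xi)\Big)dt,\\
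\Phi_2&=\big(g_j(\cdot,x_*+\xi)|_{T_j^\eps}\big)_j,\qquad\Phi_3=h_0(x_*(0)+\xi(0)),\\
\Phi_4&=\xi-Q\xi(\infty)+S\big(F(\cdot,\xi,\beta)-P\xi\big).
\end{align*}
The values lie in $Y=\R\times\prod_jC_b(T_j^\eps)\times\R^{s_0}\times C_b(\R_+,\R^n)$, which carries the maximum norm. Let $Y_0$ be the subspace in which all functions vanish at infinity. For $y\in Y$, let $y^+$ result from taking positive parts in the first two components only. The functional $N(y)=\|y^+\|$ is sublinear, and $N(y)\le\|y\|$.

The linearization $L(\xi,\beta)$ has the components
\begin{align*}
L_1&=\int_0^\infty\Big(\omega\ip{f_x(t,x_*,u_*)}{\xi}+\sum_i\beta_iD_i^0(t,0)\Big)dt,\qquad L_2=(\ip{G_j}{\xi})_j,\\
L_3&=h_0'\xi(0),\qquad L_4=\xi-Q\xi(\infty)+S\Big(A\xi+\sum_i\beta_iD_i(\cdot,0)-P\xi\Big),
\end{align*}
and $\|L(\xi,\beta)\|\le C(\|\xi\|_\infty+[\beta])$. For each $\delta>0$ there is $r>0$ such that
\begin{equation}\label{strict}
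\|\Phi(\xi',\beta')-\Phi(\xi,\beta)-L(\xi'-\xi,\beta'-\beta)\|\le\delta\big(\|\xi'-\xi\|_\infty+[\beta'-\beta]\big)
\end{equation}
whenever $\|\xi\|_\infty,\|\xi'\|_\infty,[\beta]\le r$. To see this, write $F(\xi',\beta')-F(\xi,\beta)$ as
\[
\big(F(\xi',0)-F(\xi,0)\big)+\sum_i\beta_i\big(D_i(\xi')-D_i(\xi)\big)+\sum_i(\beta_i'-\beta_i)D_i(\xi')
\]
and estimate in $\|\cdot\|_P$. By (H2) and dominated convergence, the first term differs from $A(\xi'-\xi)$ by $o(1)\|\xi'-\xi\|_\infty$ as $r\to0$. The second is at most $[\beta]\,\|\xi'-\xi\|_\infty$. The third changes by at most $r[\beta'-\beta]$ when $\xi'$ is replaced by $0$. This settles $\Phi_4$. The same argument applies to $\Phi_1$, and (H1) covers $\Phi_2$ and $\Phi_3$.

\begin{lemma}\label{tails}
Let $\xi-\zeta\in C_0$, $[\beta]<\infty$, and $\beta=\sigma a$ for large $t$.
\begin{enumerate}
\item[(a)] If $(\zeta,a)$ is asymptotically admissible and $\|\xi\|_\infty\le\gamma$, then $\Phi(\xi,\beta)^+\in Y_0$ and $h_1(t,x_*+\xi)\to0$.
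\item[(b)] If $(\zeta,a)$ is tangent to a set $\cZ\ni0$ of asymptotically admissible pairs, then $a\ge0$ and $L_4(\xi,\beta)\in C_0$. Moreover, for each $\delta>0$ and all sufficiently small $\eps'>0$,
\begin{equation}\label{sign}
\ip{G_j}{\zeta}\le\delta\quad\text{on }T_j^{\eps'}\cap[1/\eps',\infty).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=\xi-\zeta$.

(a) Since $S(\dot\zeta-P\zeta)=Q\zeta(\infty)-\zeta$, we have
$\Phi_4=\eta+S(F(\cdot,\xi,\beta)-\dot\zeta-P\eta)$, and the argument of $S$ is negligible. The claims on $g_j$ and $h_1$ follow from uniform continuity in $x$.

(b) Choose $(\zeta_\tau,a_\tau)\in\cZ$ with $(\zeta_\tau,a_\tau)/\tau\to(\zeta,a)$. Then $a\ge0$. By (a) and (\ref{strict}),
$L_4(\zeta,\sigma a)=\lim\Phi_4(\zeta_\tau,\sigma a_\tau)/\tau$ lies in $C_0$. So does $L_4(\eta,\beta-\sigma a)$, by (\ref{S}). Finally, fix $\tau$ so small that for all $t$
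\[
\tau\ip{G_j}{\zeta}\le g_j(t,x_*+\zeta_\tau)-g_j(t,x_*)+\tau\delta/3 .
\]
The first term on the right is at most $\tau\delta/3$ for large $t$. On $T_j^{\eps'}$ we have $-g_j(t,x_*)\le\eps'$. This gives (\ref{sign}).
\end{proof}

\paragraph{The Lagrange function.}
For given $l_0$, the formulas
\[
d\pi=-dp-p(0)\delta_0-Pp\,dt,\qquad p(t)=-\int_{[0,t)}e^{(s-t)P}d\pi(s)\quad(t>0)
\]
define a bijection between the functions $p$ occurring in tuples and the finite $\R^n$-valued measures $\pi$ on $\R_+$. Here $\delta_0$ is the Dirac measure at $0$. We have $\|\pi\|\le(1+|h_0'|)|\Lambda|$ and $Q\pi(\R_+)=-p(\infty)$. Fubini's theorem gives $\int\ip{Sw}{d\pi}=-\int\ip pw\,dt$. Consequently
\begin{align}
\cL(\xi,\beta)&:=\lambda_0L_1+\sum_j\int\ip{G_j}{\xi}\,d\mu_j+\ip{l_0}{L_3}+\int\ip{L_4}{d\pi}\label{Lag1}\\
&\phantom{:}=\ip{p(\infty)}{Q\xi(\infty)}-\int\ip{\xi}{d\rho}-\sum_i\int\beta_i\,\Delta_iH\,dt .\label{Lag2}
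\end{align}
All integrals are over $\R_+$, and they converge absolutely by (\ref{pair}).

\paragraph{Approximate multipliers.}
We show that $\eps$-multipliers exist for every choice of the data in Definition \ref{regular}. Regularity is not used in this step.

For the given vectors $c$, choose a set $\cZ$ and tangent vectors $(\zeta_c,a_c)$ with $Q\zeta_c(\infty)=c$. Join the variations belonging to $\cZ$ to the given ones, extending the vectors $a$ by zeros. Let $\Theta$ be the convex hull of $0$ and the $(\zeta_c,a_c)$, and let $b_0=1+\max_{(\zeta,a)\in\Theta}|a|$. Let $\cD$ consist of all $(\xi,\sigma b)$, with $b:\R_+\to[0,b_0]^d$ measurable, such that for some $(\zeta,a)\in\Theta$
\begin{equation}\label{D}
\xi-\zeta\in C_0,\qquad\|\xi-\zeta\|_\infty\le1,\qquad b(t)=a\ \text{ for large }t .
\end{equation}
This set is convex and bounded, and it contains $0$.

Let $R>0$. Decrease $\eps$ so that (\ref{sign}) holds for all $\zeta_c$ with $\delta=1/R$ and $\eps'=\eps$. By the extremal principle, Theorem \ref{extremal}, there is $y\in Y_0$ with $\|y\|\le1$ such that $y+RL(\cD)$ does not meet the open convex set $\{N<1/4\}$. Separation gives a linear functional $\ell\le N$ with $\ell\ge1/4$ on $y+RL(\cD)$. Thus $\|\ell\|\le1$, $\ell$ is a positive functional on the first two factors of $Y$, and
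\[
\ell(y)\ge1/4,\qquad\ell\circ L\ge-1/R\quad\text{on }\cD .
\]

The restriction of $\ell$ to $Y_0$ has norm at least $1/4$. By the Riesz theorem it is given by $\lambda_0\ge0$, nonnegative measures $\mu_j$ on $T_j^\eps$, a vector $l_0$ and a measure $\pi$. For the corresponding tuple, $|\Lambda|$ has a positive lower bound depending only on $h_0'$.

Let $\ell_j$ be the component of $\ell$ on $C_b(T_j^\eps)$, so that $\sum_j\|\ell_j\|\le1$. Write $w=\theta w+(1-\theta)w$ with compactly supported continuous cutoffs $\theta\uparrow1$. Positivity then gives $\ell_j(w)\le\int w\,d\mu_j+\|\ell_j\|\limsup_{t\to\infty}w^+$, where the last term is absent if $T_j^\eps$ is bounded. By Lemma \ref{tails}(b) it follows that $\cL\ge-2/R$ on $\cD$.

Insert into (\ref{Lag2}) first $(\xi,0)$ with $\xi$ in the unit ball of $C_0$. Next insert $(0,\sigma b)$ with compactly supported $b$, and finally $(\zeta_c,\sigma a_c\chi_{[T,\infty)})$ with $T\to\infty$. We obtain
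\[
\|\rho\|\le\frac2R,\qquad\int\sigma_i(\Delta_iH)^+dt\le\frac2R,\qquad\ip{p(\infty)}{c}\ge-\frac{2(1+\|\zeta_c\|_\infty)}R .
\]
For large $R$, the tuple $\Lambda/|\Lambda|$ is an $\eps$-multiplier for the original data.

\paragraph{Passage to the limit.}
Choose a dense sequence of vectors $c\in\cC$ that includes those in the regularity assumption. For each of them fix a tangent vector $(\zeta_c,a_c)$ as above. Choose a sequence of variations containing
\begin{itemize}
\item the variations belonging to these tangent vectors and to the regularity assumption;
\item the variations $(v,1)$ with $v=u$ on $[0,T]$ and $v=u_*$ elsewhere, for integers $T$ and for $u$ in a countable dense subset of $U$.
\end{itemize}
Let $\Lambda_k$ be a $1/k$-multiplier for the first $k$ vectors and variations. Along a subsequence, $(\lambda_{0k},l_{0k},\mu_k,\pi_k)$ converges weakly$^*$ against $C_0$. The limit defines a tuple $\Lambda$. The sets $T_j^\eps$ are closed, so $\mu_j$ is concentrated on $T_j^0$.

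Let $\xi\in C_0$, and let $b\ge0$ be bounded with compact support. By (\ref{Lag2}), $\liminf\cL_k(\xi,\sigma b)\ge0$. By (\ref{Lag1}) and Lemma \ref{tails}(b), $\cL_k(\xi,\sigma b)\to\cL(\xi,\sigma b)$. Hence $\rho=0$, which is (\ref{adj}), and $\sigma\Delta_vH\le0$ almost everywhere for each chosen variation. Continuity in $u$ gives (\ref{max}).

Now let $\beta=\sigma a_c\chi_{[T,\infty)}$. Again $\liminf\cL_k(\zeta_c,\beta)\ge0$ and $L_4(\zeta_c,\beta)\in C_0$. Only the terms with $\mu_{kj}$ need attention. Given $\delta>0$, take $\eps'$ from (\ref{sign}) and a cutoff $\theta$ equal to $1$ on $[0,1/\eps']$. For large $k$,
\[
\int\ip{G_j}{\zeta_c}\,d\mu_{kj}\le\int\theta\ip{G_j}{\zeta_c}\,d\mu_{kj}+\delta .
\]
Letting $k\to\infty$, then $\theta\uparrow1$, then $\delta\to0$, we find $\cL(\zeta_c,\beta)\ge0$. As $T\to\infty$, (\ref{Lag2}) yields $\ip{p(\infty)}{c}\ge0$. Density gives (\ref{trans}).

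\paragraph{Nontriviality.}
Suppose $(\lambda_0,l_0,\mu)=0$. Let $T=1/\eps$, with $\eps$ from the regularity assumption. Then $\lambda_{0k}$, $l_{0k}$ and $\mu_{kj}([0,T])$ tend to $0$. Since $\|\rho_k\|\to0$, Gronwall's inequality shows that $p_k\to0$ uniformly on $[0,T]$, and then $|dp_k|([0,T])\to0$.

Replace $\lambda_{0k}$ and $l_{0k}$ by $0$, and replace $p_k$ and $\mu_k$ by $0$ on $[0,T]$. The new tuples have norm $1+o(1)$, and they satisfy the three inequalities of Definition \ref{regular} with $o(1)$ in place of $\eps$. After normalization they contradict regularity. Theorem \ref{main} is proved. \hfill$\blacksquare$

\begin{proof}[Proof of Lemma \ref{crit}]
Use the given variations and the vector $\bar c=Q\bar\xi(\infty)$. If regularity fails, there are $1/k$-multipliers $(0,0,p_k,\mu_k)$ vanishing on $[0,k]$. By (\ref{pair}), $\|w^Tp_k\|_1\to0$ for every negligible $w$. Integration by parts and (R2) give
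\begin{equation}\label{parts}
\ip{p_k(\infty)}{\bar c}=\int\ip{B^Tp_k}{\bar a}\,dt+\sum_j\int\ip{G_j}{\bar\xi}\,d\mu_{kj}+o(1).
\end{equation}
The left side is at least $-1/k$. The positive part of each component of $B^Tp_k$ has integral at most $1/k$. The inequalities in (R2) therefore force $\|B^Tp_k\|_1\to0$ and $\|\mu_{kj}\|\to0$.

For $q_k=Pp_k$ it follows that the measure
\[
dq_k+M^Tq_k\,dt=P\,d\rho_k+\sum_jPG_j\,d\mu_{kj}+PK^TB^Tp_k\,dt-\big((A+BK)P-M\big)^Tp_k\,dt
\]
tends to $0$ in norm. Under an exponential dichotomy, for every bounded measurable $w$ the equation $\dot y=My+w$ in $P\R^n$ has a solution with $\|y\|_\infty\le C\|w\|_\infty$, given by the Green function \cite{Coppel}. Take $w=q_k/|q_k|$, with $w=0$ where $q_k=0$. Since $q_k(0)=q_k(\infty)=0$,
\[
\|q_k\|_1=\int\ip{q_k}{\dot y-My}\,dt=-\int\ip{y}{dq_k+M^Tq_k\,dt}\to0 .
\]
Hence also $\|dq_k\|\to0$. The first inequality in (\ref{pair}), applied to the columns of $A\chi_{[k,\infty)}$, gives $\|A^Tp_k\|_1\to0$. So $\|dp_k\|\to0$, which contradicts $|\Lambda_k|=1$.
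\end{proof}

\subsection{On the normal form and the growth of the multipliers}

In this subsection $P=I$, so that $\cC=\{0\}$. For $\kappa\ge0$, a \emph{multiplier of rate $\kappa$} consists of $\lambda_0\ge0$, $l_0$, nonnegative measures $\mu_j$ concentrated on $T_j^0$, and a left-continuous $p$ of locally bounded variation, such that $(\lambda_0,l_0,\mu)\ne0$, the maximum condition (\ref{max}) holds, and
\begin{gather*}
dp=-H_x\,dt+\sum_jG_j\,d\mu_j,\qquad p(0)=h_0'^{\,T}l_0,\qquad\lim_{t\to\infty}e^{-\kappa t}p(t)=0,\\
\int_0^\infty e^{-\kappa t}|p|\,dt+\sum_j\int_{\R_+}e^{-\kappa t}\,d\mu_j<\infty .
\end{gather*}

\begin{corollary}\label{weight}
Let $\kappa\ge0$, and suppose (R1) and (R2) hold with $A+\kappa I$ in place of $A$. If $(x_*,u_*)$ is a strong local minimizer, it has a multiplier of rate $\kappa$.
\end{corollary}

\begin{proof}
Substitute $x=x_*(t)+e^{-\kappa t}\tilde x$ in $f,h_0,h_1$, and put
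\[
\tilde\varphi=\kappa\tilde x+e^{\kappa t}\big(\varphi(t,x,u)-\dot x_*(t)\big),\qquad\tilde g_j=e^{\kappa t}g_j(t,x).
\]
Then $(0,u_*)$ is a strong local minimizer of the new problem, and (H1) and (H2) persist. The pairs $(v_i,e^{-\kappa t}\sigma_i)$ are variations for it. We have $\tilde A=A+\kappa I$, $\tilde B=B$, $\tilde G_j=G_j$ and $\tilde T_j^\delta\subseteq T_j^\delta$. Apply Lemma \ref{crit} and Theorem \ref{main}, and put $p=e^{\kappa t}\tilde p$ and $d\mu_j=e^{\kappa t}d\tilde\mu_j$.
\end{proof}

\begin{corollary}
Suppose (R1) and (R2) hold with $M=A+BK$ exponentially stable, with $\dot{\bar\xi}=A\bar\xi+B\bar a$, and with $\ip{G_j}{\bar\xi}\le-\delta$ on all of $T_j^\delta$. Let $h_0'$ be onto and $h_0'\bar\xi(0)=0$. If $(x_*,u_*)$ is a strong local minimizer, it has a multiplier of rate $0$ with $\lambda_0=1$.
\end{corollary}

\begin{proof}
Take a multiplier of rate $0$ and suppose $\lambda_0=0$. As in (\ref{parts}),
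\[
0=\int\ip{B^Tp}{\bar a}\,dt+\sum_j\int\ip{G_j}{\bar\xi}\,d\mu_j .
\]
By (\ref{max}), $B^Tp\le0$. Hence $\mu=0$, $B^Tp=0$ and $\dot p=-M^Tp$. For each solution of $\dot y=My$, the product $\ip py$ is constant and tends to $0$. So $p=0$ and $l_0=0$, a contradiction.
\end{proof}

\section{Problems with a limit system}\label{seclimit}
\subsection{Necessary optimality conditions}

The terminal cone and the regularity condition become explicit under the following assumption.
\begin{enumerate}
\item[(L)] We are given a set $\cV$, possibly empty, of controls $v$ for which $(v,1)$ is a variation. There are $C^1$ maps $F^\infty,D_v^\infty,g_j^\infty,h^\infty$ near $0\in\R^n$ such that, as $t\to\infty$,
\begin{gather*}
\int_t^{t+1}\|PF(s,\cdot,0)-F^\infty\|_{C^1}ds\to0,\qquad\int_t^{t+1}\|PD_v(s,\cdot)-D_v^\infty\|_{C^1}ds\to0,\\
g_j(t,x_*(t)+\cdot)\to g_j^\infty,\qquad h_1(t,x_*(t)+\cdot)\to h^\infty\quad\text{in }C^1 .
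\end{gather*}
The norms are taken over small balls, which may depend on $v\in\cV$.
\end{enumerate}
No rate of convergence is required. We write
\[
A_\infty=(F^\infty)'(0),\quad B_v=D_v^\infty(0),\quad G_j^\infty=\nabla g_j^\infty(0),\quad E=(h^\infty)'(0),
\]
and $J_\infty=\{j:g_j^\infty(0)=0\}$. A number $s\in\mathbb C$ is an \emph{uncontrollable mode} if some nonzero $q\in P\mathbb C^n$ satisfies $PA_\infty^Tq=sq$ and $B_v^Tq=0$ for all $v\in\cV$.

In the \emph{standard case}, the data and their $x$-derivatives are continuous up to $t=\infty$, and $(x_*,u_*)$ converges to a point $(\bar x,\bar u)$. Then $\varphi(\infty,\bar x,\bar u)=0$. Assumptions (H1), (H2) and (L) hold with $P=I$ and with the constant controls as $\cV$, and
\[
A_\infty=\varphi_x(\infty,\bar x,\bar u),\qquad B_v=\varphi(\infty,\bar x,v).
\]
Linear dynamics with constant coefficients are allowed here.

\begin{theorem}[Pontryagin maximum principle]\label{limit}
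Let $(x_*,u_*)$ be a strong local minimizer satisfying (H1), (H2) and (L). Suppose that no uncontrollable mode lies on the imaginary axis. Then there are a tuple with $\mu_j$ concentrated on $T_j^0$, vectors $l_1\in\R^{s_1}$ and $q\in P\R^n$, and numbers $\nu_j\ge0$ for $j\in J_\infty$, not all zero, such that (\ref{adj}) and (\ref{max}) hold and
\begin{equation}\label{new}
p(\infty)=-E^Tl_1-\sum_{j\in J_\infty}\nu_jG_j^\infty+A_\infty^Tq,\qquad\ip{q}{B_v}\le0\quad\text{for all }v\in\cV .
\end{equation}
\end{theorem}

The $\nu_j$ are the masses $\mu_j(\{\infty\})$ in (\ref{old}). The vector $q$ is the multiplier of the steady state equation. It can be read as a point mass of the adjoint at infinity, and the inequality in (\ref{new}) is the maximum condition there.

\begin{example}[The term $A_\infty^Tq$ is needed]
Consider
\begin{gather*}
-\int_0^\infty e^{-t}z\,dt\to\inf,\qquad\dot y=z-y,\qquad\dot z=u\in[0,1],\\
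y(0)=z(0)=0,\qquad\lim_{t\to\infty}y(t)=1 .
\end{gather*}
An admissible $z$ is nondecreasing and has the same limit as $y$. Hence $z_*=\min(t,1)$ is optimal. The adjoint equations are $\dot p_1=p_1$ and $\dot p_2=-p_1-\lambda_0e^{-t}$, and (\ref{max}) forces $p_2(1)=0$. So every bounded adjoint is
\[
p(t)=\big(0,\lambda_0(e^{-t}-e^{-1})\big).
\]
Condition (\ref{old}) would read $p(\infty)=(-l_1,0)$, which makes all multipliers vanish. Theorem \ref{limit} applies with $P$ the projection onto $y$ and $\cV=\emptyset$, since the only mode is $-1$. It gives $p(\infty)=(-l_1-q_1,q_1)$. This holds with $\lambda_0=1$ and $l_1=-q_1=e^{-1}$. \hfill$\square$
\end{example}

\begin{example}[The spectral assumption is needed]
In $\R^2=\mathbb C$, with a free end point, consider
\[
-\int_0^\infty e^{-t}u\,dt\to\inf,\qquad\dot x=ix+|x|^2x+e^{(i-1)t}u,\qquad x(0)=0,\qquad u\in[0,1].
\]
The function $r=e^{-it}x$ is real and solves $\dot r=r^3+e^{-t}u$. It blows up unless $u=0$, so the zero process is optimal. This is the standard case with uncontrollable modes $\pm i$. The equation $\dot p=ip$ and the existence of $p(\infty)$ give $p=0$ and $l_0=0$. Then (\ref{max}) gives $\lambda_0=0$, and (\ref{new}) gives $q=0$. \hfill$\square$
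\end{example}

As in \cite{T1}, it can happen in Theorem \ref{limit} that only the multipliers at infinity are nonzero. The next result avoids this, whatever the boundary condition at infinity. Let $P=I$. We call $\kappa\ge0$ \emph{critical} if at least one of the following holds:
\begin{enumerate}
\item[(C1)] There is $(q,\nu)\ne0$ with $\nu\ge0$, $(A_\infty^T+\kappa I)q=\sum_{j\in J_\infty}\nu_jG_j^\infty$ and $\ip q{B_v}\le0$ for all $v\in\cV$.
\item[(C2)] Some uncontrollable mode has real part $-\kappa$.
\end{enumerate}

\begin{theorem}\label{rates}
Let $P=I$.
\begin{enumerate}
\item[(a)] Let a strong local minimizer satisfy (H1), (H2) and (L), where the requirement on $h_1$ in (L) may be dropped. Then it has a multiplier of rate $\kappa$ for every non-critical $\kappa\ge0$.
\item[(b)] Let a matrix $A_\infty$, vectors $B_v$ and positively linearly independent vectors $G_j^\infty$, $j\in J_\infty$, be given. If $0$ is critical for these data, then they are the limit data of a problem and a global minimizer that satisfy (H1), (H2) and (L) but admit no multiplier of rate $0$.
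\end{enumerate}
\end{theorem}

\begin{corollary}\label{finite}
In the standard case, let $\bar u\in{\rm int}\,U$ and suppose $\bar B=\varphi_u(\infty,\bar x,\bar u)$ exists. Let $\bar G$ have the rows $(G_j^\infty)^T$, $j\in J_\infty$. If
\begin{equation}\label{rosen}
\begin{pmatrix}A_\infty-sI&\bar B\\ \bar G&0\end{pmatrix}
\end{equation}
has full row rank for one $s\in\mathbb C$, then at most $n$ values of $\kappa$ are critical. In particular, a strong local minimizer has a multiplier of rate $\kappa$ for every $\kappa>0$.
\end{corollary}

For a single constraint active at infinity, the rank condition says that $\bar GA_\infty^k\bar B\ne0$ for some $k\ge0$. The constraint may thus have any finite order.

\begin{example}[A perishable resource]
Consider
\[
-\int_0^\infty2e^{-t}\sqrt u\,dt\to\inf,\qquad\dot x=-x-u,\qquad x(0)=\tfrac13,\qquad x\ge0,\qquad u\ge0 .
\]
The state constraint means $\int_0^\infty e^tu\,dt\le1/3$. By the Cauchy--Schwarz inequality, $u_*=e^{-4t}$, $x_*=e^{-4t}/3$ is optimal. Here $A_\infty=-1$, $B_v=-v$ and $G^\infty=-1$, so the critical values form the interval $[0,1]$. Since $x_*>0$ we have $\mu=0$, and (\ref{max}) gives $p=\lambda_0e^t$. A multiplier of rate $\kappa$ therefore exists exactly for the non-critical values $\kappa>1$. \hfill$\square$
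\end{example}

\subsection{The proof of the necessary optimality conditions}

\begin{proof}[Proof of Theorem \ref{limit}]
For $\cV'\subseteq\cV$, let $\cN(\cV')$ be the closed cone of triples $z=(q,l_1,\nu)$ with $q\in P\R^n$, $\nu\ge0$ and $\ip q{B_v}\le0$ for $v\in\cV'$. Put
\[
\Gamma z=A_\infty^Tq-E^Tl_1-\sum_{j\in J_\infty}\nu_jG_j^\infty .
\]
If $\Gamma z=0$ for some nonzero $z\in\cN(\cV)$, take this $z$ and the zero tuple.

Otherwise, compactness of the unit sphere gives a finite $\cV_0\subseteq\cV$ with
\begin{equation}\label{MF}
|z|\le C|\Gamma z|\quad\text{on }\cN(\cV_0).
\end{equation}
Enlarge $\cV_0$ so that its vectors $B_v$ span the same space as all the $B_v$. For finite $\cV'\supseteq\cV_0$ consider the system in the unknowns $(c,a)$
\begin{equation}\label{steady}
F^\infty(c)+\sum_{v\in\cV'}a_vD_v^\infty(c)=0,\qquad h^\infty(c)=0,\qquad g_j^\infty(c)\le0,\qquad a\ge0,
\end{equation}
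where the first equation is read in $P\R^n$. Its linearization at the solution $(0,0)$ is
\begin{equation}\label{lin}
A_\infty c+\sum_{v\in\cV'}a_vB_v=0,\qquad Ec=0,\qquad\ip{G_j^\infty}{c}\le0\ \ (j\in J_\infty),\qquad a\ge0 .
\end{equation}
By (\ref{MF}), the Mangasarian--Fromovitz condition holds at $(0,0)$ in its dual form. We use two consequences \cite[6.14, 6.29, 6.31, 6.40]{RW}. The Clarke tangent cone to the solution set of (\ref{steady}) at $(0,0)$ is given by (\ref{lin}). And (\ref{lin}) has a solution $(\bar c,\bar a)$ for which all its inequalities are strict.

By (L), each small solution of (\ref{steady}) gives an asymptotically admissible pair with $\zeta\equiv c$. Indeed, $PF(\cdot,c,a)$ tends to $0$ in the mean over unit intervals, and $QF(\cdot,c,a)$ is integrable. Hence the vectors $Qc$, where $(c,a)$ solves (\ref{lin}) for some finite $\cV'\supseteq\cV_0$, form a terminal cone $\cC$.

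We check the conditions of Lemma \ref{crit} for the variations $(v,1)$, $v\in\cV_0$. Let $B_\infty$ have the columns $B_v$. Then $A-A_\infty$ and $B-B_\infty$ are negligible, and $G_j\to G_j^\infty$. For $j\notin J_\infty$ and small $\delta$, the set $T_j^\delta$ is bounded. So (R2) holds with the strict solution $(\bar c,\bar a)$ for $\cV_0$ and $\bar\xi\equiv\bar c$.

By the Hautus test and the pole-shifting theorem \cite{Sontag}, constant feedback can place all eigenvalues other than the uncontrollable modes in the open left half-plane. Hence there is a constant $K$ such that $M=(A_\infty+B_\infty K)P$, acting on $P\R^n$, has no eigenvalue on the imaginary axis. This gives (R1).

Theorem \ref{main} now provides a nonzero tuple with $\ip{p(\infty)}{c}=\ip{p(\infty)}{Qc}\ge0$ for all solutions of (\ref{lin}). By Farkas' lemma, the set $\{z\in\cN(\cV'):\Gamma z=p(\infty)\}$ is nonempty for every finite $\cV'\supseteq\cV_0$. These sets are compact by (\ref{MF}), and they decrease as $\cV'$ grows. A common point satisfies (\ref{new}).
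\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
(a) Repeat the construction of $\cV_0$, $(\bar c,\bar a)$ and $K$ from the preceding proof, with $A_\infty+\kappa I$ in place of $A_\infty$ and without $E$ and $l_1$. Since (C1) fails, (\ref{MF}) holds, and the linear system (\ref{lin}) has a strict solution. Since (C2) fails, $K$ exists. Now apply Corollary \ref{weight}.

(b) In case (C1) take $(q,\nu)$ from there and put $s=0$. Positive independence gives $q\ne0$. In case (C2) take the mode $s$ and its vector $q$, scaled so that ${\rm Re}\,q\ne0$, and put $\nu=0$. In both cases
\[
\hat p(t)={\rm Re}\big(e^{-s(t-1)^+}q\big)
\]
is bounded and not integrable. For $t>1$ it satisfies $\dot{\hat p}=-A_\infty^T\hat p+\sum_j\nu_jG_j^\infty$ and $\ip{\hat p}{B_v}\le0$.

With controls $u\in\{0\}\cup\{B_v\}$ and $w\in\R^n$, consider
\begin{gather*}
\int_0^\infty e^{-t}\ip{\hat p}{w}\,dt\to\inf,\qquad\dot x=\chi_{[1,\infty)}(t)(A_\infty x+u)+e^{-t}w,\\
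x(0)=0,\qquad\lim_{t\to\infty}x(t)=0,\qquad\ip{G_j^\infty}{x(t)}\le(1-t)^+ .
\end{gather*}
Along the zero process, with the constant controls $(B_v,0)$ as $\cV$, the assumptions hold and the limit data are the given ones. Every admissible process satisfies $\frac d{dt}\ip{\hat p}{x}\le e^{-t}\ip{\hat p}{w}$. Hence $J\ge0$, and the zero process is optimal.

For a multiplier of rate $0$, maximization over $w$ gives $p=\lambda_0\hat p$ almost everywhere. Integrability forces $\lambda_0=0$ and $p=0$ on $(0,\infty)$. The measures are concentrated on $[1,\infty)$ and satisfy $\sum_jG_j^\infty d\mu_j=0$, so they vanish. Then $l_0=p(0)=0$, which contradicts nontriviality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{finite}]
In (C1), the function $v\mapsto\ip q{\varphi(\infty,\bar x,v)}$ has a maximum at $\bar u$. In (C2), $q^T\varphi(\infty,\bar x,v)$ vanishes on $U$. In both cases $\bar B^Tq=0$. So (\ref{rosen}) loses row rank at some $s$ with ${\rm Re}\,s=-\kappa$. A nonzero maximal minor is a polynomial in $s$ of degree at most $n$, so there are at most $n$ such $s$. The last claim follows from Theorem \ref{rates}(a), because a multiplier of one rate is also a multiplier of every larger rate.
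\end{proof}

\subsection{The place of the integrable case}

\begin{corollary}
The maximum principle of \cite[Theorem 4.1]{T1} is the case $P=0$, $\cV=\emptyset$ of Theorem \ref{limit}. Here $l_0$ and $l_1$ are counted among the multipliers, as in \cite[Theorem 2.7]{T2}.
\end{corollary}

\begin{proof}
In those papers the data and their $x$-derivatives are continuous on the tube up to $t=\infty$, and $x_*$ converges by (\ref{old1}). This gives (H1) and (L), and $f_x$ is bounded.

For (H2), take $T$ from (\ref{old2}) with $\delta=1$. Let $e$ be a coordinate vector and let $\xi$ be Lipschitz with $\|\xi\|_\infty\le\gamma/2$. Put $x'=x_*+\xi$ and $x=x'+\tau e$ in (\ref{old2}), divide by $\tau$ and let $\tau\downarrow0$. Fatou's lemma gives
\[
\int_T^\infty\big|\big(\varphi_x(t,x_*+\xi,u_*)-A\big)e\big|\,dt\le1 .
\]
By mollification and Fatou's lemma again, this holds for every measurable $\xi$ with $|\xi|\le\gamma/2$. Take a measurable pointwise maximizer of the integrand. Together with $A\in L_1$, this proves (H2) for $P=0$.

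For $P=0$ there are no modes and $q=0$, so (\ref{new}) is (\ref{old}). Finally, \cite{T1,T2} admit only trajectories in $W^1_\infty$. Minimality enters our proof only in Theorem \ref{extremal}. The competitor built there is arbitrarily close to $x_*$ and switches among finitely many fixed bounded controls, so in their setting it belongs to $W^1_\infty$.
\end{proof}

\appendix
\section{Multiple needle variations}

Let $\Sigma=\{\beta\in\R_+^d:\sum_i\beta_i\le1\}$. We call a function \emph{pure} if its values are vertices of $\Sigma$. A pure $\beta$ describes the control that equals $v_i$ where $\beta_i=1$ and equals $u_*$ where $\beta=0$. The following is the classical chattering lemma.

\begin{lemma}\label{chatter}
For every measurable $\beta:[0,T)\to\Sigma$ there is a sequence of pure functions $\beta^{(r)}$ such that, for all $i$ and all $w\in L_1(0,T)$,
\[
\sup_{t\le T}\Big|\int_0^t(\beta_i^{(r)}-\beta_i)\,w\,ds\Big|\to0\quad\text{as }r\to\infty .
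\]
\end{lemma}

\begin{proof}
Divide $[0,T)$ into $r$ equal intervals. In each such interval $I$ choose disjoint subintervals of lengths $\int_I\beta_i\,ds$. Let $\beta^{(r)}$ be the $i$-th unit vector on the $i$-th subinterval and $0$ elsewhere. The claim holds for indicator functions of intervals, and hence by density for all $w$.
\end{proof}

\section{An extremal principle for a strong local minimum}

We keep the notation $\Phi,L,N,Y_0,\cZ,\Theta,\cD$ of Section \ref{secproof}.

\begin{theorem}[Extremal principle]\label{extremal}
Let $(x_*,u_*)$ be a strong local minimizer, and let $\eps,R>0$. Then there is $y\in Y_0$ with $\|y\|\le1$ such that $N(y+RL(\xi,\beta))\ge1/4$ for all $(\xi,\beta)\in\cD$.
\end{theorem}

\begin{proof}
Suppose not. We construct a better admissible process by a Lyusternik iteration whose controls are pure on growing intervals and relaxed afterwards. The letter $C$ denotes constants independent of $k$ and of the parameters $\delta,\tau\in(0,1)$. We choose first $\delta$ and then $\tau$ sufficiently small. Put
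\[
\Psi=\Phi+(\tau,0,0,0),\qquad\tau_k=2^{-k}\tau,\qquad\vartheta_k=R\tau_k .
\]
We construct $\xi_k\in X$, measurable $\beta_k:\R_+\to\Sigma$, points $z_k=(\zeta_k,a_k)\in\cZ$ and times $t_k\ge k$ with these properties:
\begin{enumerate}
\item[(i)] $\xi_k-\zeta_k\in C_0$, $\beta_k$ is pure on $[0,t_k)$, and $\beta_k=\sigma a_k$ on $[t_k,\infty)$.
\item[(ii)] $N(\Psi(\xi_k,\beta_k))\le\tau_k$.
\item[(iii)] Each of $\|\xi_{k+1}-\xi_k\|_\infty$, $\|z_{k+1}-z_k\|$ and $[\beta_{k+1}]-[\beta_k]$ is at most $C\vartheta_k$.
\item[(iv)] $\sum_i\int_0^t|\beta_{k+1,i}-\beta_{k,i}|\,ds\le C(1+t)\vartheta_k$ for $t\le t_k$.
\end{enumerate}
For $k=0$ take all four objects equal to zero. By (iii), $\|\xi_k\|_\infty$, $\|z_k\|$ and $[\beta_k]$ stay below $2CR\tau$. So for small $\tau$ we have $[\beta_k]\le\delta$, and (\ref{strict}) applies at every step.

\smallskip\noindent\emph{The linear correction.}
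By (i), (ii) and Lemma \ref{tails}(a), $\Psi(\xi_k,\beta_k)^+/\tau_k$ lies in the unit ball of $Y_0$. Our supposition, together with $N(\Psi-\Psi^+)=0$, gives $(\xi,\sigma b)\in\cD$ with
\begin{equation}\label{step}
N\big(\Psi(\xi_k,\beta_k)+\vartheta_kL(\xi,\sigma b)\big)\le\tau_k/4 .
\end{equation}
Let $(\zeta,a)\in\Theta$ belong to it as in (\ref{D}). The quotient defining tangency is $1$-Lipschitz in the direction, so it tends to $0$ uniformly on the compact set $\Theta$. For small $\tau$ we can therefore choose
\[
z_{k+1}=z_k+\vartheta_k(\zeta,a)+(\zeta',a')\in\cZ,\qquad\|(\zeta',a')\|\le\delta\vartheta_k .
\]
Take $t_{k+1}\ge t_k+1$ such that $b=a$ on $[t_{k+1},\infty)$, and put
\[
\xi_{k+1}=\xi_k+\vartheta_k\xi+\zeta',\qquad
\beta=\begin{cases}\big(1-\vartheta_k\sum_i\sigma_ib_i\big)\beta_k+\vartheta_k\sigma b,&t<t_{k+1},\\ \sigma a_{k+1},&t\ge t_{k+1}.\end{cases}
\]
Then $\xi_{k+1}-\zeta_{k+1}\in C_0$, and $\beta$ has values in $\Sigma$ if $\tau$ is small. The function $\beta-\beta_k-\vartheta_k\sigma b$ equals $-\vartheta_k(\sum_i\sigma_ib_i)\beta_k$ before $t_{k+1}$ and $\sigma a'$ afterwards. Hence
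\[
[\beta-\beta_k-\vartheta_k\sigma b]\le C\delta\vartheta_k,\qquad[\beta-\beta_k]\le C\vartheta_k .
\]
By (\ref{strict}), (\ref{step}) and the boundedness of $L$,
\[
N(\Psi(\xi_{k+1},\beta))\le\tau_k/4+C\delta R\tau_k\le3\tau_k/8,
\]
provided $\delta$ was chosen with $C\delta R\le1/8$.

\smallskip\noindent\emph{The needle variation.}
Apply Lemma \ref{chatter} to $\beta$ on $[0,t_{k+1})$, and put $\beta^{(r)}=\beta$ afterwards. Then $\Psi(\xi_{k+1},\beta^{(r)})\to\Psi(\xi_{k+1},\beta)$ in $Y$. Since all components are nonnegative, also $[\beta^{(r)}]\to[\beta]$.

On $[0,t_k)$ the function $\beta_k$ is pure, so $|\alpha-\beta_{k,i}|=\beta_{k,i}+(1-2\beta_{k,i})\alpha$ for $\alpha\in[0,1]$. Therefore, uniformly in $t\le t_k$,
\[
\int_0^t|\beta^{(r)}_i-\beta_{k,i}|\,ds\to\int_0^t|\beta_i-\beta_{k,i}|\,ds\le Ct\vartheta_k .
\]
For large $r$, the choice $\beta_{k+1}=\beta^{(r)}$ completes the induction step.

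\smallskip\noindent\emph{The limit.}
By (iii), $\xi_k$ converges uniformly to some $\hat\xi$ with $\|\hat\xi\|_\infty\le2CR\tau$. By (i) and (iv), $\beta_k$ converges almost everywhere to a pure $\hat\beta$. Let $x=x_*+\hat\xi$, and let $u$ be the control described by $\hat\beta$.

The functions $e_k=\Phi_4(\xi_k,\beta_k)$ tend to $0$ uniformly by (ii). By (\ref{S}),
\[
(\xi_k-e_k)(t)=(\xi_k-e_k)(0)+\int_0^t\big(F(s,\xi_k,\beta_k)-Pe_k\big)\,ds .
\]
Dominated convergence shows that $(x,u)$ solves (\ref{P2}).

Property (ii) also gives $h_0(x(0))=0$ and $g_j(t,x(t))\le0$ on $T_j^\eps$. Outside $T_j^\eps$ we have $g_j(t,x(t))\le-\eps+C\|\hat\xi\|_\infty<0$ for small $\tau$. By Lemma \ref{tails}(a), $h_1(t,x_*+\xi_k)\to0$ as $t\to\infty$ for each $k$. Uniform convergence and (H1) give the same for $x$.

Finally, the integrands of $\Phi_1(\xi_k,\beta_k)$ have a common integrable majorant, by (H2) and $\psi_i'\in L_1$. So $(x,u)$ is admissible, and
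\[
J(x,u)-J(x_*,u_*)=\lim_{k\to\infty}\Phi_1(\xi_k,\beta_k)\le-\tau .
\]
For small $\tau$ this contradicts strong local minimality.
\end{proof}

\end{document}
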